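\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CN}{\mathbb{C}\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Minimax resolution of closely spaced Gaussian sources in $K$-distributed and compound-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many snapshots a uniform linear array needs in the worst case to locate $N$ closely spaced sources in compound-Gaussian noise, for every texture distribution. The waveforms are Gaussian, with a covariance matrix of rank $r$ whose diagonal entries and nonzero eigenvalues are comparable. The speckle covariance matrix is known, and the number of sensors is fixed and at least $\max(2N-r+1,r+3)$. The lower bound holds even if the noise power of each snapshot is disclosed. It is attained by a single estimator which knows nothing about the textures. In $K$-distributed noise with shape $\nu$, resolving a small separation $\Delta$ at fixed source power takes of the order of $\Delta^{-\gamma}$ snapshots, where $\gamma=2(N-1)\min(\nu,2)+2(N-r+1)\min(\nu,1)$, with a logarithmic gain at $\nu=1$ and $\nu=2$. The known transition at $\nu=1$, where the Fisher information diverges, is thus accompanied by a second one at $\nu=2$. Finally, for one source, white speckle and $\nu<2$, we find a range of source powers in which our estimator is consistent, whereas the conditional maximum likelihood estimator is asymptotically a uniform random guess.
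\end{abstract}

\section{Problem statement}

An array used for direction of arrival (DoA) estimation is judged by its accuracy, by the smallest separation it can resolve, and by the weakest source it can locate. In Gaussian noise, resolution has been studied through the analysis of subspace algorithms \cite{Kaveh86,Li21} and through the Cram\'er-Rao bound (CRB) \cite{Lee92,Smith05}. For a single snapshot in bounded noise, minimax rates are known \cite{Batenkov21}.

Radar clutter and impulsive interference are often better described as compound-Gaussian: a Gaussian vector, the speckle, has its power multiplied by a random scalar, the texture \cite{Ollila12}. A Gamma texture with shape $\nu$ gives the $K$ distribution. For this noise and deterministic waveforms, Abramovich, Besson and Johnson \cite{ABJ15} showed that the Fisher information matrix (FIM) of the signal parameters is a multiple of the Gaussian one when $\nu>1$, and is infinite when $\nu\le1$. They derived the conditional maximum likelihood (ML) estimator and an approximation of it (AML). An approximate single-source analysis led them to a mean-square error of order $T^{-1/\nu}$ for $T$ snapshots and $\nu<1$, and they observed the same behavior in a simulation with two close sources.

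This leaves open what can actually be resolved in such noise, and by which estimator. Zhang, El Korso and Pesavento \cite{Zhang16} obtained a resolution limit for two radar targets in compound-Gaussian clutter, but it is defined through the CRB and so requires a finite FIM. Related statistical work treats a scalar mean with observed variances \cite{Sarantsev26} or unknown variances \cite{Han26}, and optimally weighted principal components in a high-dimensional limit \cite{Hong18}. These results do not cover merging sources, whose signal covariance matrix becomes arbitrarily ill-conditioned.

We consider $N$ sources, $M$ sensors and the snapshots
\begin{equation}\label{model}
x_t=A(\omega)s_t+\sqrt{\tau_t}\,n_t,\qquad s_t\sim\CN(0,\Gamma),\quad n_t\sim\CN(0,R),\qquad t=1,\dots,T.
\end{equation}
Here $A(\omega)$ is the steering matrix, the textures $\tau_t$ are positive, and all the $s_t,\tau_t,n_t$ are independent. The matrix $R\succ0$ is known, except in Section \ref{sec:secondary}. The waveforms are Gaussian, as in the simulations of \cite{ABJ15}, and our upper bounds use this assumption. The texture multiplies the noise only, so that $x_t$ is in general not elliptically distributed.

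Our main result concerns a uniform linear array and i.i.d.\ textures. Let $\Gamma$ have rank $r$, with diagonal entries and nonzero eigenvalues of order $P$, and let $M\ge\max(2N-r+1,r+3)$. Suppose that the sources are at least $\Delta$ apart, with $\Delta$ small, and must be located to within $\delta\le\Delta/2$. Set
\begin{equation}\label{Psi}
\Psi=\E\min\left\{1,\frac{\lambda^2\epsilon^2}{\tau(\tau+\lambda)}\right\},\qquad \lambda=P\Delta^{2N-2},\qquad \epsilon=\delta\Delta^{N-r},
\end{equation}
where $\E$ denotes expectation. We prove that, whenever $\Psi$ is below a fixed constant, \emph{the number of snapshots needed in the worst case is of order $1/\Psi$, with constants that do not depend on the texture distribution}. The upper bound comes from a general result, valid for any array geometry: a signal covariance matrix of rank at most $M-3$ can be estimated with unknown textures at the accuracy which limits a two-point test with known textures.

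Section \ref{sec:general} proves this general result. Section \ref{sec:doa} applies it to direction finding. We establish \eqref{Psi} and evaluate it for the $K$ distribution in Section \ref{sec:resolution}, examine the ML and AML estimators in Section \ref{sec:ml}, and discuss secondary data and thermal noise in Section \ref{sec:secondary}. Section \ref{sec:conclusions} concludes.

\section{Bounds for arbitrary textures}\label{sec:general}

\subsection{A substitute for the Fisher information}

After whitening by $R^{-1/2}$, the snapshot $x_t$ has distribution $\CN(0,S+\tau_tI)$ given $\tau_t$, where $S=R^{-1/2}A\Gamma A^HR^{-1/2}$. In this section the textures are independent but need not be identically distributed; in particular they may be deterministic. The letters $c,C$ denote positive constants which depend only on $M$ and may change from line to line.

For Hermitian $H$ and $\Sigma\succ0$, write $H[v]=v^HHv$ and $\|H\|_\Sigma=\max_{v\ne0}|H[v]|/\Sigma[v]$. Given $S,S'\succeq0$ and $u>0$, let
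\[
B=\frac{S+S'}2,\qquad D=\frac{S-S'}2,\qquad \Sigma_u=B+uI,
\]
and define
\begin{equation}\label{info}
\chi(u)=\chi_{S,S'}(u)=\|D\|_{\Sigma_u},\qquad \cI(S,S')=\sum_{t=1}^T\E\,\chi^2(\tau_t).
\end{equation}
Since $-B\preceq D\preceq B$, we have $\chi<1$, and $\cI$ is always finite. For $S\ne S'$, the function $\chi$ is continuous and decreases strictly to zero. Moreover $u\chi(u)$ is nondecreasing, so that
\begin{equation}\label{slow}
\chi(u)\le\chi(u')\max(1,u'/u)\qquad(u,u'>0).
\end{equation}
Let $W_u=(S+uI)^{-1/2}(S'-S)(S+uI)^{-1/2}$. Its eigenvalues $\mu$ exceed $-1$, and $\chi(u)=\max_\mu|\mu|/(2+\mu)$. Hence
\begin{equation}\label{W}
\tfrac13\min(1,\|W_u\|)\le\chi(u)\le\min(1,\|W_u\|).
\end{equation}
The same formula gives $\chi(u)=\tanh\big(\frac12\max_{v\ne0}\big|\log\frac{(S'+uI)[v]}{(S+uI)[v]}\big|\big)$. As $\tanh$ is subadditive on $[0,\infty)$, it follows that $\sqrt{\cI}$ is a metric.

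The classical two-point argument shows that matrices with small $\cI$ cannot be told apart.

\begin{prop}\label{prop:lower}
Suppose that $\E\chi^2(\tau_t)\le1/(2M)$ for all $t$. For any test between $S$ and $S'$, even one which observes the textures, one of the two error probabilities is at least $\frac14\exp\{-4M\cI(S,S')\}$.
\end{prop}
\begin{proof}
The Hellinger affinity between $\CN(0,\Sigma_u+D)$ and $\CN(0,\Sigma_u-D)$ is
\[
\frac{\{\det(\Sigma_u+D)\det(\Sigma_u-D)\}^{1/2}}{\det\Sigma_u}\ge(1-\chi^2(u))^{M/2}\ge1-M\chi^2(u).
\]
The affinity between the two laws of $(x_t,\tau_t)_{t\le T}$ is therefore at least $\prod_t(1-M\E\chi^2(\tau_t))\ge e^{-2M\cI}$. The two error probabilities add up to at least half the squared affinity \cite[Chapter 2]{Tsybakov09}.
\end{proof}

The rest of the section proves that this limit can be reached without the textures.

\begin{theorem}\label{thm:general}
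Let $\cS$ be any set of singular positive semidefinite $M\times M$ matrices. There is an estimator $\hat S\in\cS$, depending only on $\cS$ and the snapshots, such that
\begin{equation}\label{oracle}
\Pr\big[\cI(S,\hat S)\ge\rho\big]\le Ce^{-c\rho}\qquad(\rho>0)
\end{equation}
for every $T$, all independent positive textures, and every true matrix $S\in\cS$ of rank at most $M-3$.
\end{theorem}

No assumption is made on the size or the spread of the eigenvalues of $S$. We first construct a statistic which compares two candidates. Its principle is that the characteristic function of the whitened noise is constant on spheres, so that comparing two frequencies of equal norm removes the unknown texture. Characteristic functions were used for covariance estimation under an unknown noise law in \cite{Belomestny19}. We then combine the comparisons by the min-max rule of $\rho$-estimation \cite{Baraud17}.

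\subsection{Comparison of two candidates}

Fix distinct singular matrices $S,S'\succeq0$. The pairs of frequencies will be related by a reflection, which must change $D$ appreciably while distorting $\Sigma_u$ by no more than a constant factor.

\begin{lemma}\label{lem:Q}
Let $u>0$ and $\Sigma=\Sigma_u$. There is a Hermitian unitary matrix $Q$ such that
\begin{equation}\label{Q}
Q\Sigma Q\preceq49\,\Sigma,\qquad \|D-QDQ\|_\Sigma\ge\chi(u)/18.
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma$ be the smallest eigenvalue of $\Sigma$ and $k$ an associated unit eigenvector. Put $m=D[k]$, $H=D-mI$ and $\eta=\|H\|_\Sigma$.

We first show that $\eta\ge\chi(u)/2$. This is clear if $\eta\ge1$, so let $\eta<1$. Exchanging $S$ and $S'$ if necessary, assume $m\ge0$. A unit vector $w\in\ker S$ satisfies $D[w]=-B[w]$, whence
\[
m+B[w]=|H[w]|\le\eta(B[w]+u).
\]
Thus $m\le\eta u$, and $\chi(u)\le\eta+m/u\le2\eta$.

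Now choose $v$ with $\Sigma[v]=\sigma/4$ and $|H[v]|=\eta\sigma/4$. Then $\|v\|\le1/2$, so $\|k\pm v\|\ge1/2$. Also $\Sigma[k\pm v]\le9\sigma/4$. Since $H[k]=0$, we have $H[k+v]+H[k-v]=2H[v]$. Normalizing one of the vectors $k\pm v$, we therefore get a unit vector $y$ with
\[
\Sigma[y]\le9\sigma,\qquad |H[y]|\ge\eta\,\Sigma[y]/9.
\]
Multiply $y$ by a phase so that $k^Hy\ge0$. Set $\theta=(k+y)/\|k+y\|$ and $Q=I-2\theta\theta^H$. Then $Qy=-k$, so $(D-QDQ)[y]=H[y]$, which proves the second inequality. For the first, $\|k+y\|^2\ge2$ gives $\Sigma[\theta]\le8\sigma$. Hence, for all $\xi$,
\[
\Sigma[Q\xi]^{1/2}\le\Sigma[\xi]^{1/2}+2\|\xi\|\sqrt{8\sigma}\le(1+4\sqrt2)\,\Sigma[\xi]^{1/2}\le7\,\Sigma[\xi]^{1/2}.\qedhere
\]
\end{proof}

The Hermitian unitary matrices satisfying \eqref{Q} form a compact set. We take for $Q$ the first of them in the lexicographic order of real coordinates. This choice is semialgebraic in $(S,S',u)$ and symmetric in $S,S'$. Let
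\[
J=(D-QDQ)/\chi(u),\qquad\text{so that}\qquad 1/18\le\|J\|_\Sigma\le50.
\]
Writing $\langle\xi,x\rangle=2\operatorname{Re}(\xi^Hx)$ and averaging over $\xi\sim\CN(0,\Sigma^{-1})$, define
\begin{equation}\label{phi}
\phi_u(x)=\E_\xi\Big\{J[\xi]\Big(e^{-B[\xi]}\cos\langle Q\xi,x\rangle-e^{-B[Q\xi]}\cos\langle\xi,x\rangle\Big)\Big\}.
\end{equation}
This function changes sign when $S$ and $S'$ are exchanged.

\begin{lemma}\label{lem:phi}
If $x\sim\CN(0,S+\tau I)$, then $\E\phi_u(x)\ge0$ for all $\tau>0$, and $\E\phi_u(x)\ge c\chi(u)$ for $\tau\le u$. Moreover, for all $x$,
\begin{equation}\label{decay}
|\phi_u(x)|\le C\big(1+\Sigma_u^{-1}[x]\big)^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\E_x\cos\langle\xi,x\rangle=\exp(-B[\xi]-D[\xi]-\tau\|\xi\|^2)$ and $\|Q\xi\|=\|\xi\|$. Therefore
\[
\E\phi_u(x)=\E_\xi\Big\{J[\xi]\,e^{-\tau\|\xi\|^2-B[\xi]-B[Q\xi]}\big(e^{-D[Q\xi]}-e^{-D[\xi]}\big)\Big\}.
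\]
Now $D[\xi]-D[Q\xi]=\chi(u)J[\xi]$, and both $D[\xi]$ and $D[Q\xi]$ are at most $B[\xi]+B[Q\xi]$. The mean value theorem gives
\[
\E\phi_u(x)\ge\chi(u)\,\E_\xi\big\{J[\xi]^2e^{-\tau\|\xi\|^2-2B[\xi]-2B[Q\xi]}\big\}\ge0.
\]
For $\tau\le u$ the exponent is at least $-100\,\Sigma[\xi]$. With $\tilde J=\Sigma^{-1/2}J\Sigma^{-1/2}$, the last expectation is then at least $101^{-M-2}\{(\Tr\tilde J)^2+\Tr(\tilde J^2)\}\ge c$.

To prove \eqref{decay}, differentiate the identity
\[
\pi^{-M}\int e^{-V[\xi]}\cos\langle\xi,x\rangle\,d\xi=e^{-V^{-1}[x]}/\det V
\]
with respect to $V$ in the direction $J$. This yields the closed form
\begin{equation}\label{closed}
\begin{split}
\phi_u(x)&=h_{\Sigma+B}(Qx)-h_{\Sigma+QBQ}(x),\\
h_V(x)&=\frac{\det\Sigma}{\det V}\big(\Tr(JV^{-1})-J[V^{-1}x]\big)e^{-V^{-1}[x]}.
\end{split}
\end{equation}
Both matrices $V$ satisfy $\Sigma\preceq V\preceq50\Sigma$. Hence $|h_V(x)|\le50(M+V^{-1}[x])e^{-V^{-1}[x]}$, with $V^{-1}[x]\ge\Sigma^{-1}[x]/50$. Finally, \eqref{Q} gives $\Sigma^{-1}[Qx]\ge\Sigma^{-1}[x]/49$.
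\end{proof}

The statistic $\phi_u$ is suited to textures below $u$. We remove the choice of $u$ by integrating with respect to the measure $-d\chi(u)$. Let $u(s)$, $0<s<\chi(0^+)$, be the inverse function of $\chi$, and put
\begin{equation}\label{psi}
\psi_{S,S'}(x)=\int_0^{\chi(0^+)}\phi_{u(s)}(x)\,ds,\qquad \psi_{S,S}=0.
\end{equation}
Then $\psi_{S',S}=-\psi_{S,S'}$ and $|\psi_{S,S'}|\le C$. Since $u(s)\ge\tau$ when $s\le\chi(\tau)$, Lemma \ref{lem:phi} provides a constant $c_0>0$ such that, when $S$ is the true matrix,
\begin{equation}\label{drift}
\sum_{t=1}^T\E\,\psi_{S,S'}(x_t)\ge c_0\,\cI(S,S').
\end{equation}
The next lemma controls the fluctuations. Recall that a class of functions is called VC-subgraph if its subgraphs form a class of finite Vapnik-Chervonenkis (VC) dimension.

\begin{lemma}\label{lem:env}
Let $q=q(x)$ be the squared norm of the projection of $x$ on $\ker S$. On the set $\{q>0\}$,
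\begin{equation}\label{convex}
\psi_{S,S'}(x)=\int_0^\infty f_{S',v}(x)\frac{dv}{(1+v)^2},\qquad |f_{S',v}(x)|\le C\chi_{S,S'}(q),
\end{equation}
where the functions $f_{S',v}$ form a VC-subgraph class whose dimension is bounded in terms of $M$.
\end{lemma}
\begin{proof}
Take $f_{S,v}=0$, and let $S'\ne S$. Let $w$ be the normalized projection of $x$ on $\ker S$, and let $b=B[w]$. Since $D[w]=-b$, we have $\chi(q)\ge b/(b+q)$. The Cauchy-Schwarz inequality gives $q=|w^Hx|^2\le(b+u)\Sigma_u^{-1}[x]$. Using $\chi\le1$ and \eqref{slow}, we obtain
\begin{equation}\label{key}
\frac{\chi(u)}{1+\Sigma_u^{-1}[x]}\le\chi(u)\frac{b+u}{b+u+q}\le\frac b{b+q}+\chi(u)\frac u{u+q}\le2\chi(q).
\end{equation}
Substitute $s=v\chi(q)$ in \eqref{psi}. This gives the representation \eqref{convex} with
\[
f_{S',v}(x)=(1+v)^2\chi(q)\,\phi_{u(v\chi(q))}(x)
\]
if $v\chi(q)<\chi(0^+)$, and $f_{S',v}(x)=0$ otherwise. At $u=u(v\chi(q))$, \eqref{key} shows that $1+\Sigma_u^{-1}[x]\ge\max(1,v/2)$. The bound on $f_{S',v}$ now follows from \eqref{decay}.

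By \eqref{closed}, the map $(S,S',v,x)\mapsto f_{S',v}(x)$ is built from semialgebraic functions and the real exponential. It is thus definable in the real exponential field, which is o-minimal \cite{Wilkie96}. Every definable family of sets in an o-minimal structure has finite VC dimension \cite{Laskowski92}, and the family at hand depends only on $M$.
\end{proof}

\subsection{The estimator}

Fix a countable subset $\cS_0$ of $\cS$ which contains a dense subset of the elements of each rank. Define
\begin{equation}\label{estimator}
\Lambda(S,S')=\sum_{t=1}^T\psi_{S,S'}(x_t),\qquad \Upsilon(S')=\sup_{S''\in\cS_0}\Lambda(S'',S').
\end{equation}
Thus $\Upsilon(S')$ is the strongest evidence that a competitor can bring against $S'$. We let $\hat S$ be the first element of $\cS_0$ for which $\Upsilon(\hat S)\le\inf_{\cS_0}\Upsilon+1$.

We need two standard facts about $Z=\sup_f|\sum_t(f(x_t)-\E f(x_t))|$ for independent $x_t$.
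\begin{itemize}
\item[(a)] For a VC-subgraph class with envelope $F$, one has $\E Z\le C'(\sum_t\E F^2(x_t))^{1/2}$, where $C'$ depends only on the VC dimension \cite[Sections 4 and 7]{Pollard90}.
\item[(b)] For a countable class with $|f|\le b$ and $\sum_t\operatorname{Var}f(x_t)\le v$, one has $\Pr[Z\ge2\E Z+C''(\sqrt{vz}+bz)]\le e^{-z}$ for all $z>0$, where $C''$ is absolute. This is Talagrand's inequality \cite{Massart00}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Assume first that $S\in\cS_0$. Let
\[
\mathcal B_\rho=\{S'\in\cS_0:\cI(S,S')\le\rho\},\qquad \bar\chi(u)=\sup_{S'\in\mathcal B_\rho}\chi_{S,S'}(u).
\]
We begin by showing that this supremum costs only a constant factor. In an eigenbasis of $S$, with eigenvalues $\lambda_i$, put
\[
g_{ij}(d,u)=\min\Big\{1,\frac d{\sqrt{(\lambda_i+u)(\lambda_j+u)}}\Big\},\qquad d_{ij}=\sup_{S'\in\mathcal B_\rho}|(S'-S)_{ij}|\in[0,\infty].
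\]
By \eqref{W}, $\sum_t\E g_{ij}^2(|(S'-S)_{ij}|,\tau_t)\le9\rho$ for every $S'\in\mathcal B_\rho$. Since $g_{ij}$ increases with $d$, monotone convergence gives $\sum_t\E g_{ij}^2(d_{ij},\tau_t)\le9\rho$. By \eqref{W} again, $\bar\chi(u)\le M\max_{ij}g_{ij}(d_{ij},u)$. Hence $\sum_t\E\bar\chi^2(\tau_t)\le9M^4\rho$.

The ratio $q(x_t)/\tau_t$ is independent of $\tau_t$, and is Gamma distributed with unit scale and shape $\dim\ker S\ge3$. Its inverse square has mean at most $1/2$. From \eqref{slow} we deduce that
\begin{equation}\label{envelope}
\sum_t\E\bar\chi^2(q(x_t))\le\tfrac32\sum_t\E\bar\chi^2(\tau_t)\le C\rho.
\end{equation}

Let $Z_\rho=\sup_{S'\in\mathcal B_\rho}|\Lambda(S,S')-\E\Lambda(S,S')|$. The measure in \eqref{convex} is a probability measure, so $Z_\rho$ is at most the corresponding supremum over the functions $f_{S',v}$ with $S'\in\mathcal B_\rho$. Fact (a) and \eqref{envelope} give $\E Z_\rho\le C\sqrt\rho$. The functions $\psi_{S,S'}$ are bounded by $C$, and on $\mathcal B_\rho$ their variances sum to at most $C\rho$, by \eqref{convex} and \eqref{envelope}. Apply (b) with $z$ a small multiple of $\rho$. For all $\rho$ above a constant $\rho_0$, we get
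\[
\Pr[Z_\rho>c_0\rho/4]\le e^{-c\rho}.
\]
Fix $\rho\ge\rho_0$. Outside an event of probability at most $Ce^{-c\rho}$, we then have $Z_{2^j\rho}\le c_02^j\rho/4$ for all $j\ge0$. In that case $|\Lambda-\E\Lambda|\le\frac{c_0}2\max(\rho,\cI)$ for every $S'\in\cS_0$, and \eqref{drift} yields
\[
\Lambda(S,S')\ge\tfrac{c_0}2\big(\cI(S,S')-\rho\big)\qquad(S'\in\cS_0).
\]
By antisymmetry, $\Upsilon(S)\le c_0\rho/2$. Consequently
\[
\tfrac{c_0}2\big(\cI(S,\hat S)-\rho\big)\le\Lambda(S,\hat S)\le\Upsilon(\hat S)\le\tfrac{c_0}2\rho+1,
\]
that is, $\cI(S,\hat S)\le2\rho+2/c_0$. This proves \eqref{oracle} after a change of constants.

For general $S\in\cS$, take $S_n\in\cS_0$ of the same rank with $S_n\to S$. As the textures are positive, dominated convergence shows that $\cI(S_n,S)\to0$ and that the laws of the data converge in total variation. Since $\sqrt\cI$ is a metric, $\cI(S,\hat S)\ge\rho$ implies $\cI(S_n,\hat S)\ge\rho/2$ for large $n$. The bound therefore passes to the limit.
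\end{proof}

\section{Application to DoA estimation}\label{sec:doa}

\subsection{Data model}

The array is now uniform and linear. The columns of $A(\omega)$ are
\[
a(\omega_k)=(1,e^{i\omega_k},\dots,e^{i(M-1)\omega_k})^T,\qquad k=1,\dots,N,
\]
where the spatial frequencies $\omega_k$ lie on the circle $\mathbb R/2\pi\mathbb Z$. The error $d(\hat\omega,\omega)$ is the largest arc distance between matched frequencies, minimized over all matchings. The textures are i.i.d.\ copies of a positive variable $\tau$.

Given $0<\Delta\le1$, $P>0$, $\kappa\ge1$ and $1\le r\le N$, let $\Theta$ be the set of pairs $(\omega,\Gamma)$ such that
\begin{itemize}
\item the frequencies are pairwise at least $\Delta$ apart;
\item $\Gamma$ has rank $r$, and its diagonal entries and nonzero eigenvalues lie in $[P,\kappa P]$.
\end{itemize}
The sources are fully coherent when $r=1$ and noncoherent when $r=N$. We assume that
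\begin{equation}\label{dim}
M\ge\max(2N-r+1,\;r+3).
\end{equation}
The first requirement is the identifiability condition of Wax and Ziskind \cite{Wax89}. It implies the second one unless $r=N$. From now on, constants may depend on $M$, on $\kappa$ and on bounds for the extreme eigenvalues of $R$.

Take for $\cS$ the set of all matrices $R^{-1/2}A(\omega)\Gamma A(\omega)^HR^{-1/2}$, with arbitrary $\omega$ and arbitrary $\Gamma\succeq0$. They are singular because $N<M$. To each element of $\cS_0$ attach one frequency vector that represents it, and let $\hat\omega$ be the vector attached to $\hat S$. This estimator uses $N$ and $R$, but not $r$, $P$, $\Delta$, $\kappa$ or the texture distribution.

\subsection{Resolution bounds}\label{sec:resolution}

\begin{theorem}\label{thm:resolution}
Assume \eqref{dim}, let $0<\delta\le\Delta/2$, and let $\Psi$ be given by \eqref{Psi}. The following statements hold with constants independent of $T,P,\Delta,\delta$ and the texture distribution.
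\begin{itemize}
\item[(i)] The estimator $\hat\omega$ satisfies $\sup_\Theta\Pr[d(\hat\omega,\omega)\ge\delta]\le Ce^{-cT\Psi}$.
\item[(ii)] There are $\kappa_0,\Delta_0>0$, depending only on $N$, with the following property. If $\kappa\ge\kappa_0$, $\Delta\le\Delta_0$ and $\Psi\le c$, then every estimator $\check\omega$, even one which observes the textures, satisfies
\[
\sup_\Theta\Pr[d(\check\omega,\omega)\ge\delta]\ge\tfrac14e^{-CT\Psi}.
\]
For $r=N$, this remains true when the sources are known to be uncorrelated.
\end{itemize}
Under the conditions of (ii), the least number of snapshots ensuring a failure probability at most $p\le1/8$ over $\Theta$ is therefore of order $\log(1/p)/\Psi$.
\end{theorem}

\begin{proof}[Proof of (i)]
Suppose that $d(\hat\omega,\omega)\ge\delta$. By Theorem \ref{thm:general}, it suffices to show that $\cI(S,\hat S)\ge cT\Psi$. To do so, we construct a beamformer which cancels the estimated sources but passes a true signal power of at least $c\lambda\epsilon^2$.

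Let $z_k=e^{i\omega_k}$, $f(z)=\prod_k(z-z_k)$ and $\hat f(z)=\prod_k(z-e^{i\hat\omega_k})$. Lagrange interpolation gives
\[
\frac{\hat f(z)}{f(z)}-1=\sum_{k=1}^N\frac{\hat f(z_k)}{f'(z_k)(z-z_k)}.
\]
The open discs of radius $\delta'=2\delta/\pi$ centered at the $z_k$ are disjoint. If $|\hat f(z_k)|<\delta'|f'(z_k)|/N$ held for all $k$, the right-hand side would have modulus below one on their boundaries. By Rouch\'e's theorem each disc would contain one zero of $\hat f$, and we would have $d(\hat\omega,\omega)<\delta$. Hence there is an index $j$ with
\begin{equation}\label{rouche}
|\hat f(z_j)|\ge c\,\delta\Delta^{N-1}.
\end{equation}

Write $\Gamma=PUU^H$, where $U$ is $N\times r$, $I\preceq U^HU\preceq\kappa I$, and every row of $U$ has norm at least one. Such matrices form a compact set, and for each of them row $j$ belongs to an invertible $r\times r$ submatrix. By compactness, there is a set $\mathcal J\ni j$ of $r$ rows with $\|U_{\mathcal J}^{-1}\|\le C$. Thus there is a vector $b$ with $\|b\|\le C$ such that $s=Ub$ has $s_j=1$ and vanishes on $\mathcal J\setminus\{j\}$. In particular $\Gamma\succeq cPss^H$.

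Since $2N-r\le M-1$, we can define $w_0\in\mathbb C^M$ by
\[
w_0^Ha(\theta)=\hat f(e^{i\theta})\prod_{k\notin\mathcal J}(e^{i\theta}-z_k)\qquad\text{for all }\theta.
\]
Then $\|w_0\|\le2^M$ and $w_0^HA(\hat\omega)=0$. Only source $j$ contributes to $w_0^HA(\omega)s$, so \eqref{rouche} gives $|w_0^HA(\omega)s|\ge c\,\delta\Delta^{2N-r-1}$. Normalizing $R^{1/2}w_0$, we obtain a unit vector $w$ such that
\[
\hat Sw=0,\qquad \ell:=S[w]\ge c\lambda\epsilon^2.
\]

The coefficients of the Lagrange polynomials at the $z_k$ form a left inverse of $A(\omega)$, with norm at most $C\Delta^{1-N}$. The nonzero eigenvalues of $S$ are therefore at least $c\lambda$. If $v$ is the projection of $w$ on the range of $S$, then
\[
v^HSw=S[v]=\ell,\qquad \|v\|^2\le C\ell/\lambda.
\]
Now take $S'=\hat S$ in \eqref{info}, and let $u$ be such that $\chi(u)\le1/2$. Then $\Sigma_u\preceq2(S+uI)$ and $\Sigma_u\preceq2(\hat S+uI)$, so that
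\[
\ell^2/4=|v^HDw|^2\le\chi^2(u)\,\Sigma_u[v]\,\Sigma_u[w]\le C\chi^2(u)\,\ell\,(1+u/\lambda)\,u.
\]
For every $u>0$, we conclude that $\chi^2(u)\ge c\min\{1,\lambda^2\epsilon^2/(u(u+\lambda))\}$. Averaging over the textures gives $\cI(S,\hat S)\ge cT\Psi$.
\end{proof}

The lower bound uses two familiar devices: perturbation of the polynomial whose roots are the frequencies (compare \cite{Batenkov21}), and moment matching \cite{Heinrich18}.

\begin{proof}[Proof of (ii)]
We construct two elements of $\Theta$ with $d(\omega,\tilde\omega)\ge2\delta$, whose whitened signal covariance matrices satisfy
\begin{equation}\label{pair}
D[y]^2\le C\lambda\epsilon^2\min(\lambda,B[y])\qquad\text{for all unit vectors }y.
\end{equation}
This is enough. Indeed, $\min(\lambda,b)/(b+u)^2\le\lambda/(u(u+\lambda))$ for all $b\ge0$. Together with $\chi\le1$, \eqref{pair} then gives $\E\chi^2(\tau)\le C\Psi$. No estimate is at distance less than $\delta$ from both frequency vectors, so Proposition \ref{prop:lower} gives the result.

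\emph{Arbitrary rank.} Let $\vartheta_k=k$ for $k<r$, and let $\vartheta_r,\dots,\vartheta_N$ be the roots of $\prod_{k=r}^N(\vartheta-k)-\eta$. By the implicit function theorem, there are $\eta_0,c_1>0$ such that, for $0\le\eta\le\eta_0$, these roots are real, $|\vartheta_k-k|\le1/4$ and $|\vartheta_N-N|\ge c_1\eta$. Choose
\[
L=\max\Big(2,\frac1{c_1\eta_0}\Big),\qquad h=L\Delta,\qquad \eta=\frac{2\delta}{c_1h}\le\eta_0,\qquad \omega_k=hk,\qquad \tilde\omega_k=h\vartheta_k.
\]
For $\Delta\le1/(L(N+1))$, both configurations lie in $[0,1]$ and are $\Delta$-separated, and $d(\omega,\tilde\omega)\ge2\delta$.

Let $f(\zeta)=\prod_k(\zeta-\omega_k)$, and let $g$ be the vector with entries $g_k=h^{N-1}/f'(\omega_k)$. With $e_k$ the canonical basis vectors, set
\[
\Gamma=C_1P\Big(\sum_{k<r}e_ke_k^H+gg^H\Big).
\]
Define $\tilde f,\tilde g,\tilde\Gamma$ in the same way from $\tilde\omega$. All the $|g_k|$ and $|\tilde g_k|$ lie between two positive constants depending on $N$. Both pairs thus belong to $\Theta$ for suitable $C_1$ and $\kappa_0$. By the residue theorem,
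\[
A(\omega)g=\frac{h^{N-1}}{2\pi i}\oint_{|\zeta|=3}\frac{a(\zeta)}{f(\zeta)}\,d\zeta,
\]
and likewise for $A(\tilde\omega)\tilde g$. On the contour, $|f|,|\tilde f|\ge1$ and
\[
|f-\tilde f|=\eta h^{N-r+1}\prod_{k<r}|\zeta-\omega_k|\le C\epsilon.
\]
The vector $v=\sqrt{C_1P}\,R^{-1/2}A(\omega)g$ and its counterpart $\tilde v$ therefore satisfy $\|v\|,\|\tilde v\|\le C\sqrt\lambda$ and $\|v-\tilde v\|\le C\epsilon\sqrt\lambda$. The first $r-1$ frequencies are shared, so $2D=vv^H-\tilde v\tilde v^H$, while $2B\succeq vv^H+\tilde v\tilde v^H$. Hence
\[
2|D[y]|\le\|v-\tilde v\|\,\big(|v^Hy|+|\tilde v^Hy|\big).
\]
The last factor is at most both $C\sqrt\lambda$ and $2\sqrt{B[y]}$, which proves \eqref{pair}.

\emph{Uncorrelated sources.} Here $r=N$ and $\epsilon=\delta$. Fix a real symmetric tridiagonal $N\times N$ matrix $Y$ with nonzero subdiagonal entries. Its eigenvalues are simple and its eigenvectors have nonzero first components. Let $\tilde Y=Y+\eta e_Ne_N^T$. Take as frequencies the eigenvalues of $hY$ and of $h\tilde Y$, and as powers $C_1P$ times the squared first components of the unit eigenvectors. Since the trace changes by $\eta$, some eigenvalue moves by at least $\eta/N$. As above, we take $h=L\Delta$ with $L$ large, $\eta=2N\delta/h$ and $\Delta$ small. This gives two elements of $\Theta$ with $d(\omega,\tilde\omega)\ge2\delta$.

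For a unit vector $y$, consider the entire function $F(\zeta)=y^HR^{-1/2}a(\zeta)$. The spectral theorem gives $S[y]=C_1P\|F(hY)e_1\|^2$, and similarly for $\tilde Y$. Tridiagonality implies that $Y^ke_1=\tilde Y^ke_1$ for $k\le N-1$, and hence that $e_1^TY^ke_1=e_1^T\tilde Y^ke_1$ for $k\le2N-2$. Expanding $F(\zeta)$ and $F(\zeta)\overline{F(\bar\zeta)}$ in power series, we find, uniformly in $y$,
\[
\|F(hY)e_1-F(h\tilde Y)e_1\|\le C\eta h^N,\qquad |D[y]|\le CP\eta h^{2N-1}.
\]
The first inequality gives $|D[y]|\le C\delta\sqrt{\lambda B[y]}$, and the second gives $|D[y]|\le C\delta\lambda$. This is \eqref{pair}.
\end{proof}

We now turn to $K$-distributed noise, for which $\tau$ has a density proportional to $\tau^{\nu-1}e^{-\tau/\beta}$. The symbol $\asymp$ denotes equality up to constant factors, which may also depend on $\nu$ and $\beta$.

\begin{prop}\label{prop:K}
In $K$-distributed noise, for $\lambda\le1$ and $\epsilon\le1/2$,
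\begin{equation}\label{PsiK}
\Psi\asymp\begin{cases}
(\lambda\epsilon^2)^\nu&0<\nu<1,\\
\lambda\epsilon^2\log(1/\epsilon)&\nu=1,\\
\lambda^\nu\epsilon^2&1<\nu<2,\\
\lambda^2\epsilon^2\log(2/\lambda)&\nu=2,\\
\lambda^2\epsilon^2&\nu>2.
\end{cases}
\end{equation}
\end{prop}
\begin{proof}
Split the expectation in \eqref{Psi} at $\lambda\epsilon^2$ and at $\lambda$. This gives
\[
\Psi\asymp\int_0^{\lambda\epsilon^2}u^{\nu-1}du+\lambda\epsilon^2\int_{\lambda\epsilon^2}^{\lambda}u^{\nu-2}du+\lambda^2\epsilon^2\int_\lambda^\infty u^{\nu-3}e^{-u/\beta}du.
\]
The first term gives the order of the sum for $\nu<1$, the second for $\nu=1$, and the third for $\nu>1$.
\end{proof}

Say that the sources are resolved when $d(\hat\omega,\omega)<\Delta/2$. For fixed $P$, fixed $\kappa\ge\kappa_0$ and a fixed failure probability at most $1/8$, the required number of snapshots as $\Delta\to0$ is
\begin{equation}\label{law}
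T\asymp\Delta^{-\gamma},\qquad \gamma=2(N-1)\min(\nu,2)+2(N-r+1)\min(\nu,1).
\end{equation}
Here $N\ge2$, and $\Delta^{-\gamma}$ must be divided by $\log(1/\Delta)$ when $\nu=1$ or $\nu=2$. Some values of $\gamma$ are given below.
\begin{center}
\begin{tabular}{l|ccc}
 &$\nu=0.5$&$\nu=1.5$&$\nu>2$, or Gaussian noise\\\hline
two noncoherent sources&2&5&6\\
two coherent sources&3&7&8\\
three noncoherent sources&3&8&10\\
three fully coherent sources&5&12&14
\end{tabular}
\end{center}

The two transitions have different origins. For $\nu<1$, the useful snapshots are those whose noise power is about $\lambda\epsilon^2$ or less, which is the signal power left unexplained by a wrong set of directions. For $1<\nu<2$, they are those whose noise power is about $\lambda$, the weakest signal eigenvalue. Typical snapshots dominate only when $\nu>2$. In particular, \emph{the resolution exponent is smaller than the Gaussian one for $1<\nu<2$, although the conditional FIM is then a finite multiple of the Gaussian FIM}.

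\subsection{Maximum likelihood estimation}\label{sec:ml}

We next ask whether the estimators of \cite{ABJ15} reach these limits. Let $N=1$ and $R=I$, and let $\Pi_\theta$ be the projector on the orthogonal complement of $a(\theta)$. The conditional ML and AML estimators maximize
\begin{equation}\label{ML}
\sum_{t=1}^TG\big(\|\Pi_\theta x_t\|^2\big)
\end{equation}
over the circle. For ML, $G(v)=\log\{v^{(\nu-M)/2}K_{M-\nu}(2\sqrt{v/\beta})\}$, where $K_{M-\nu}$ is the modified Bessel function. For AML, $G(v)=-\log v$. The formula for $G'$ in \cite{ABJ15}, together with the bound $K_{M+1-\nu}(z)/K_{M-\nu}(z)<1+2(M+1-\nu)/z$ given there, shows that in both cases
\begin{equation}\label{Gprime}
0<-G'(v)\le C(1+1/v).
\end{equation}

For $\nu<2$, Theorem \ref{thm:resolution} and Proposition \ref{prop:K} place the threshold power of a single source at $P\asymp T^{-1/\nu}$. Both estimators break down well above this power.

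\begin{theorem}\label{thm:ml}
Let $N=1$, $R=I$ and $M\ge4$, and let the noise be $K$-distributed with $0<\nu<2$. Let the source have a fixed frequency $\omega$ and power $P=T^{-\alpha}$, where
\[
\frac1{2\min(\nu,1)}<\alpha<\frac1\nu.
\]
As $T\to\infty$, $\hat\omega$ converges to $\omega$ in probability, while the conditional ML and AML estimators converge in distribution to the uniform law on the circle.
\end{theorem}
\begin{proof}
Here $\lambda=P$ and $\epsilon=\delta$. For fixed $\delta$, $T\Psi$ is of order $T^{1-\alpha\nu}\to\infty$, so $\hat\omega$ is consistent by Theorem \ref{thm:resolution}(i).

For the second claim, consider the following functions of $(s,\sqrt\tau\,n)$, where $s\sim\CN(0,1)$:
\[
f_{b,\theta}=G\big(\|\Pi_\theta(b\,a(\omega)s+\sqrt\tau\,n)\|^2\big),\qquad 0\le b\le1.
\]
The criterion \eqref{ML} is a sum of $T$ independent copies of $f_{\sqrt P,\theta}$. These functions are obtained by applying a fixed monotone map to elements of a finite-dimensional vector space. They therefore form a VC-subgraph class \cite[Lemmas 2.6.15 and 2.6.18]{vdVW96}.

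We check that the class has a square-integrable envelope. By \eqref{Gprime}, $|G(v)|\le C(1+|\log v|+v)$. The argument of $G$ is at most $2(M|s|^2+\tau\|n\|^2)$. To bound it from below, apply the filter with polynomial $(z-e^{i\omega})(z-e^{i\theta})$, which has norm at most $\sqrt6$ and cancels both $a(\omega)$ and $a(\theta)$. Let $n^{(k)}$ be the entries of $n$, and let $\tilde n_k=n^{(k+1)}-e^{i\omega}n^{(k)}$. The argument is then at least
\[
\tfrac16\tau\,|\tilde n_2-e^{i\theta}\tilde n_1|^2\ge\tfrac16\tau\,(|\tilde n_2|-|\tilde n_1|)^2.
\]
The pair $(\tilde n_1,\tilde n_2)$ is a nondegenerate Gaussian vector, so $|\tilde n_2|-|\tilde n_1|$ has a bounded density. Since $\E\log^2\tau<\infty$, the envelope is square integrable.

A measurable VC-subgraph class with such an envelope satisfies the uniform central limit theorem \cite[Theorems 2.5.2 and 2.6.7]{vdVW96}. By dominated convergence, $(b,\theta)\mapsto f_{b,\theta}$ is continuous in $L^2$ on a compact set, so $f_{\sqrt P,\theta}\to f_{0,\theta}$ in $L^2$ uniformly in $\theta$. Consequently \eqref{ML}, centered and divided by $\sqrt T$, converges weakly in the uniform norm to a continuous centered Gaussian process $X(\theta)$ with the covariance of $f_{0,\theta}$.

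It remains to control the mean. The quantity $\E f_{0,\theta}$ does not depend on $\theta$. Given $\tau$, the argument of $G$ in $f_{\sqrt P,\theta}$ is distributed as $\tau\sum_{k=1}^{M-1}E_k+P'E_1$, where the $E_k$ are independent unit exponentials and $P'=P\|\Pi_\theta a(\omega)\|^2\le MP$. By \eqref{Gprime},
\[
|\E f_{\sqrt P,\theta}-\E f_{0,\theta}|\le C\big(\E\log(1+MP/\tau)+P\big)=O(P^\mu)
\]
for every $0<\mu<\min(\nu,1)$, since $\log(1+y)\le y^\mu/\mu$ and $\E\tau^{-\mu}<\infty$. We can choose $\mu$ with $\alpha\mu>1/2$. The mean of \eqref{ML} then varies with $\theta$ by only $o(\sqrt T)$.

The process $X$ is stationary on the circle, because the law of $n$ is invariant under diagonal unitary matrices. For $\theta\ne\theta'$, the variable $f_{0,\theta}-f_{0,\theta'}$ has mean zero and is almost surely nonzero, so $X(\theta)-X(\theta')$ has positive variance. A continuous Gaussian process with this property on a compact metric space has an almost surely unique maximizer \cite[Lemma 2.6]{Kim90}. By stationarity this maximizer is uniformly distributed. The continuous mapping theorem completes the proof.
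\end{proof}

For $\nu\le1$, for instance, a weak source can be located with about $P^{-\nu}$ snapshots, whereas ML and AML still fail with $P^{-\zeta}$ snapshots for every $\zeta\in(\nu,2\nu)$.

\subsection{Secondary data and thermal noise}\label{sec:secondary}

Suppose that $R$ is unknown and that $T_s$ independent noise-only snapshots are available, as in \cite{ABJ15}. Absorb the scale of $R$ in the textures, so that $\Tr R=M$. Tyler's estimator $\hat R$, normalized in the same way, has a distribution which does not depend on the textures, and $\sqrt{T_s}\|\hat R-R\|$ is bounded in probability \cite{Tyler87,Ollila12}. Condition on a value of $\hat R$ close to $R$. By Pinsker's inequality, replacing $R$ by $\hat R$ changes the law of $n_1,\dots,n_T$ by at most $C\sqrt T\|\hat R-R\|$ in total variation. The same bound holds for the law of the primary data, and Theorem \ref{thm:resolution}(i) applies after the replacement. For any $\eta>0$, whitening with $\hat R$ therefore adds at most $\eta$ to the bound in (i), provided that $T_s\ge C(\eta)T$.

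Suppose instead that $R$ is known and that white Gaussian noise of known power $\sigma^2$ is added to \eqref{model}. Let $r_-$ and $r_+$ be the smallest and largest eigenvalues of $R$. Adding artificial $\CN(0,\sigma^2(R/r_--I))$ noise to the data gives the model \eqref{model} with textures $\tau_t+\sigma^2/r_-$. Conversely, the data can be generated from \eqref{model} with textures $\tau_t+\sigma^2/r_+$ by adding $\CN(0,\sigma^2(I-R/r_+))$ noise. Hence Theorem \ref{thm:resolution} holds, for a randomized estimator, with $\tau+\sigma^2$ in place of $\tau$ in \eqref{Psi}. For $\nu<1$ and $\lambda\le1$, splitting the integral as before gives
\[
\Psi\asymp\begin{cases}
(\lambda\epsilon^2)^\nu&\sigma^2\le\lambda\epsilon^2,\\
\lambda\epsilon^2\sigma^{2\nu-2}&\lambda\epsilon^2\le\sigma^2\le\lambda,\\
\lambda^2\epsilon^2\sigma^{2\nu-4}&\lambda\le\sigma^2\le1.
\end{cases}
\]
The return to the usual rate $T\propto\delta^{-2}$, observed for the AML estimator in \cite{ABJ15}, is thus unavoidable in the minimax sense. It begins when $\lambda\epsilon^2$ falls to the thermal noise level.

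\section{Conclusions}\label{sec:conclusions}

For Gaussian sources of comparable powers and a uniform linear array satisfying \eqref{dim}, the single expectation \eqref{Psi} gives the order of the minimax number of snapshots in any compound-Gaussian noise with known speckle covariance matrix. It applies whether or not the FIM is finite, and ignorance of the textures costs only a constant factor. In $K$-distributed noise, the resolution exponent changes form at both $\nu=1$ and $\nu=2$. For $\nu<2$, the conditional ML and AML estimators miss the threshold power of a single source in white speckle by a power of $T$.

Our constants depend on $M$ and have not been optimized. The estimator \eqref{estimator} establishes what is attainable, but we do not give an efficient algorithm to compute it. Finding such an algorithm, treating non-Gaussian waveforms, and covering noncoherent sources with $M=N+1$ or $M=N+2$ are left open.

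\end{document}
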